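# The Root-n Frontier for Debiased Machine Learning on Ill-Conditioned Dictionaries under a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a bounded linear functional of a regression $\gamma_0$ can be estimated at the $\sqrt n$ rate if $\gamma_0$ and the Riesz representer $\alpha_0$ are approximated, with exponents $\kappa_\gamma$ and $\kappa_\alpha$, by a dictionary with an unknown, ill-conditioned Gram matrix. We use the model behind the feasibility frontier of Cheng (2026), with uniform constants and both nuisances bounded. The first $p$ features have squared norm $O(p)$, and the sieve coefficients obey a source condition of order $1/2$ at every $p$. Cheng certifies inference when $(3\kappa_\alpha-1)(3\kappa_\gamma-1)>4$. We construct an estimator, tuned with the exponents, that is asymptotically linear whenever $(3\kappa_\alpha+1)(3\kappa_\gamma+1)>4$ or $\max\{\kappa_\alpha,\kappa_\gamma\}>1/2$. When both of these inequalities are strictly reversed, we exhibit a functional and a dictionary for which the minimax rate is polynomially slower than $n^{-1/2}$. For equal exponents the threshold is therefore $1/3$. Cheng's threshold is $1$, and the known threshold for well-conditioned bases is $1/4$.

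KEYWORDS: Debiased machine learning, source condition, ill-conditioned dictionary, minimax lower bound, ridge regularization.

## 1 Introduction

Debiased machine learning (DML) estimates a linear functional of a regression by combining an estimate of the regression with an estimate of the functional's Riesz representer (Chernozhukov et al., 2022). When both are fitted on a rich dictionary, the Gram matrix may have many small eigenvalues. Cheng (2026) studies ridge estimators in this setting, under a source condition that keeps the sieve coefficients away from the weak eigendirections. That paper derives a frontier, in the plane of approximation exponents, above which its learning-rate bounds deliver valid inference. Its Remarks 4.1 and 4.2 leave open how far this frontier can be moved, whether by sharper bounds or by other estimators.

We answer this question for bounded nuisances. Suppose that

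$$\frac{\kappa_\alpha}{\kappa_\alpha+1}+\frac{\kappa_\gamma}{\kappa_\gamma+1}>\frac12\qquad\text{or}\qquad\max\{\kappa_\alpha,\kappa_\gamma\}>\frac12 . \tag{1}$$

Our first result is that $\sqrt n$-inference is then possible for every functional and dictionary covered by the model, with tuning that depends on the exponents. Our second result is a converse. If both inequalities are strictly reversed, then for the functional in Cheng's simulations and a suitable dictionary, no estimator is uniformly $\sqrt n$-consistent. In that case we also find the minimax rate exponent when the two exponents are equal or the larger is at least $0.35$.

The curved part of the new frontier is Cheng's hyperbola translated by $(-2/3,-2/3)$. The table compares it with three other conditions.

| Criterion | Condition | Equal exponents |
|---|---|---|
| Cheng's learning-rate bounds | $(3\kappa_\alpha-1)(3\kappa_\gamma-1)>4$ | $\kappa>1$ |
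| Product rate, best first steps (Proposition 4.1) | $\kappa_\alpha\kappa_\gamma>1/4$ | $\kappa>1/2$ |
| $\sqrt n$-inference, best estimator (Theorem 4.3) | $(3\kappa_\alpha+1)(3\kappa_\gamma+1)>4$ or $\max\{\kappa_\alpha,\kappa_\gamma\}>1/2$ | $\kappa>1/3$ |
| Well-conditioned bases (earlier work) | $\kappa_\alpha+\kappa_\gamma>1/2$ | $\kappa>1/4$ |

The last row is the classical benchmark. The corresponding lower bounds are due to Robins et al. (2009) for Hölder classes and to Bradic et al. (2025, Theorem 3.2) for ordered bases with identity Gram matrix. The benchmark is attained by the spline estimator of Newey and Robins (2018) for the expected conditional covariance, and by empirical higher-order influence function estimators (Liu et al., 2017; Liu et al., 2026). These results use Gram matrices with eigenvalues bounded away from zero. Our lower bound shows that the benchmark is out of reach when this requirement is replaced by a source condition.

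Several neighboring results concern other models. Donald and Newey (1994) reach the benchmark by using the partially linear restriction, which we do not impose. Gu et al. (2026) and Hu and Simchi-Levi (2026) give minimax results for the partially linear model in terms of the approximation and stochastic errors of black-box learners. Escanciano and Terschuur (2026) study second-order corrections with a ridge-regularized Gram matrix. The second inequality in (1) parallels the Donsker condition of Hirshberg and Wager (2021) and the threshold of Bradic et al. (2025) for unordered dictionaries. The main novelty here is the first inequality and its sharpness.

The term $\kappa/(\kappa+1)$ has a simple origin. With $p$ features, the sample resolves eigendirections with eigenvalue above roughly $p/n$. The source condition bounds the part of a nuisance in the remaining directions by $p/n$, and balancing this against $p^{-\kappa}$ gives $n^{-\kappa/(\kappa+1)}$. One might expect to beat the product of the two resulting errors when the exponents differ, because they then arise at different sieve sizes and sieve residuals are orthogonal to earlier features. We show that this orthogonality can be produced entirely by an event that never occurs in the sample, so that no estimator can exploit it.

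We borrow several devices. Three-way cross-fitting is from Newey and Robins (2018). Replacing an inverse Gram matrix by a polynomial in independent estimates underlies Liu et al. (2017). Our weights resemble those of Maronna (1976) and the leverage reweighting of Cohen et al. (2015). Moment matching on rare categories is from Wu and Yang (2016) and, for treatment effects, Zeng et al. (2024). The new step in the lower bound is to embed such categories in a dictionary that satisfies both source conditions at every sieve size.

Section 2 states the model and Section 3 constructs the first steps. Section 4 gives the frontier, Section 5 describes the least favorable design, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_2$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. The relations $\lesssim$ and $\asymp$ hide constants that are uniform over the model. The symbol $L$ denotes a factor $C(\log n)^C$, and $c$ a positive constant. Both may change from line to line. Statements are for all sufficiently large $n$.

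## 2 Setup

We observe $n$ independent copies of $W\sim P$, where $W$ contains an outcome $Y$, covariates $X$, and possibly other variables. With $\gamma_0(X)=\mathbb E[Y|X]$, the target is $\theta_0=\mathbb E[m(W,\gamma_0)]$ for a known $m$. The Riesz representer satisfies $\mathbb E[m(W,u)]=\langle\alpha_0,u\rangle$ for all $u\in L^2(P_X)$. The usual influence function is

$$\psi_0(W)=m(W,\gamma_0)-\theta_0+\alpha_0(X)\{Y-\gamma_0(X)\}.$$

Fix a dictionary $(b_j)_{j\ge1}$ and set $b^{(p)}=(1,b_1,\dots,b_p)^\top$ and $\Sigma^{(p)}=\mathbb E[b^{(p)}b^{(p)\top}]$. For $f\in\{\alpha,\gamma\}$, let $\bar f^{(p)}=b^{(p)\top}\bar\beta_f^{(p)}$ be the $L^2$ projection of $f_0$ on the span of $b^{(p)}$.

**Assumption 2.1** (Moment function and boundedness). *The map $u\mapsto m(w,u)$ is linear, and $\mathbb E[m(W,u)^2]\le B\|u\|^2$. Almost surely, $\mathrm{Var}(Y|X)$, $|\alpha_0(X)|$ and $|\gamma_0(X)|$ are at most $B$.*

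**Assumption 2.2** (Dictionary). *For every $p\ge1$: (i) $\|b^{(p)}(X)\|_2^2\le Bp$ almost surely; (ii) $\mathbb E[b_p]=0$, $\mathbb E[b_1^2]\ge1/B$, and the $j$th largest eigenvalue of $\Sigma^{(p)}$ lies in $(0,B/\log(1+j)]$.*

**Assumption 2.3** (Source condition). *For every $p\ge1$ and $f\in\{\alpha,\gamma\}$, $\bar\beta_f^{(p)}=(\Sigma^{(p)})^{1/2}h_f^{(p)}$ with $\|h_f^{(p)}\|_2\le B$.*

**Assumption 2.4** (Approximation). *For every $p\ge1$ and $f\in\{\alpha,\gamma\}$, $\|f_0-\bar f^{(p)}\|\le Bp^{-\kappa_f}$.*

Let $\mathcal P(\kappa_\alpha,\kappa_\gamma)$ be the set of laws satisfying these assumptions. They are the distributional hypotheses of Cheng (2026, Lemma 4.2), with uniform constants and an added bound on $\gamma_0$. The correspondence is as follows.

- Assumption 2.2(i) is Cheng's expected maximal row-norm bound, with a constant free of $n$.
- Cheng allows any source exponent $s\ge1/2$. Since the eigenvalues are bounded, each such condition implies the one with $s=1/2$.
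- Cheng's frontier is the same for every vanishing eigenvalue envelope, so we fix a slowly vanishing one. Our upper bounds do not use Assumption 2.2(ii).
- Cheng's second-moment conditions follow from ours. The logarithm in Cheng's approximation rate matters only on the boundary of (1).

The classes shrink as the exponents grow. We may therefore assume $0<\kappa_\alpha,\kappa_\gamma<1$, replacing any larger exponent by $3/4$.

## 3 Ridge-Regularized First Steps

### 3.1 The Estimator

We need first steps whose error splits into a part that is small in $L^2$ and a part that averages out. Fix $p\le n$ and $\lambda\ge1/n$, and write $b=b^{(p)}$. For a positive definite matrix $H$, define

$$\ell_n=\frac{n}{(\log n)^5},\qquad \omega_H=\min\Big\{1,\frac{\ell_n}{b^\top H^{-1}b}\Big\},\qquad F_\lambda(H)=\mathbb E[\omega_Hbb^\top]+\lambda I .$$

The weight $\omega_H$ caps the leverage of each observation.

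**Algorithm 1** (Fit of nuisance $f$ at $(p,\lambda)$). Let $T=\lceil30\log n\rceil$. From a fold of size $n/3$, take $2T$ disjoint batches of size $n_b=\lfloor n/(6T)\rfloor$. Each update below uses a new batch, and a hat replaces an expectation by the average over that batch.

1. Put $\lambda_t=\lambda \exp\{(T-t)/10\}$ and $H_0=\lambda_0I$. For $t=0,\dots,T-1$, set
$$H_{t+1}=\tfrac12\{H_t+\hat F_{\lambda_t}(H_t)\}.$$
Write $H=H_T$, $\omega=\omega_H$ and $G=\{x:\omega(x)=1\}$.
2. Let $\mu=\mathbb E[\omega bY]$ if $f=\gamma$, and $\mu=\mathbb E[m(W,\omega b)]$, taken coordinatewise, if $f=\alpha$. Starting from $\beta_0=0$, for $t=0,\dots,T-1$ set
$$\beta_{t+1}=\beta_t+\tfrac14H^{-1}\{\hat\mu-\hat F_\lambda(H)\beta_t\}.$$
3. Return $\hat f=b^\top\beta_T$ and $G$.

### 3.2 Learning Rates

Let $\lambda(p)=p(\log n)^6/n$. This is much smaller than the penalty $(p\log p/n)^{1/3}$ behind Cheng's frontier.

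**Lemma 3.1** (Preconditioning). *Under Assumption 2.2(i), $H/2\preceq F_\lambda(H)\preceq2H$ with probability at least $1-1/n$. On this event $P_X(G^c)\le Lp/n$, and $P_X(G^c)=0$ if $\lambda=\lambda(p)$.*

**Lemma 3.2** (Error decomposition). *Let $P\in\mathcal P(\kappa_\alpha,\kappa_\gamma)$, and condition on a matrix $H$ in the event of Lemma 3.1. On $G$ we have $\hat f-f_0=\xi+\rho$, where $\xi$ and $\rho$ depend on the data only through this fold and satisfy the following.*

*(i) $\mathbb E\|\xi1_G\|^2\le Lp/n$ and $\sup_{x\in G}\mathbb E[\xi(x)^2]\le1$. For every fixed $u\in L^2(P_X)$, $\mathbb E\langle\xi1_G,u\rangle^2\le L\|u\|^2/n$.*

*(ii) $\mathbb E\|\rho1_G\|^2\lesssim p^{-2\kappa_f}+\lambda$. If $\lambda=\lambda(p)$, this improves to $p^{-2\kappa_f}+\lambda^2$.*

## 4 Feasibility of Root-n Inference

Write $e_f=\kappa_f/(1+\kappa_f)$. Label the nuisances $f_+$ and $f_-$ so that $\kappa_+\ge\kappa_-$, and define

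$$\mathcal E=e_-+\max\{e_+,\ \kappa_+(1-2e_-)\}.$$

Since $e_-+\kappa_+(1-2e_-)-\frac12=(1-2e_-)(\kappa_+-\frac12)$, condition (1) says that $\mathcal E>1/2$. Its strict reversal says that $\mathcal E<1/2$.

### 4.1 The Attainable Rate

Let $p_\pm=\lceil n^{1/(1+\kappa_\pm)}\rceil$ and $q_k=2^kp_+$. Let $K$ be the least $k\ge0$ with $q_k\ge n^{1-2e_-}$. Split the sample into three folds, taken to be of equal size.

On the first fold, fit $f_+$ at $(q_0,\lambda(q_0))$ and at $(q_k,1/n)$ for $1\le k\le K$. Call the outputs $(\hat f_k,G_k)$, taking $G_0$ to be the whole covariate space. The sets $S_k=G_k\setminus\bigcup_{j>k}G_j$ form a partition. On the second fold, fit $f_-$ at $(p_-,\lambda(p_-))$ and call the output $\tilde f_-$. Our nuisance estimates are

$$\hat f_+=\sum_{k=0}^K1_{S_k}\hat f_k,\qquad \hat f_-=1_{S_K}\tilde f_- .$$

On the third fold, evaluate the scores $m(W_i,\hat\gamma)+\hat\alpha(X_i)\{Y_i-\hat\gamma(X_i)\}$. Rotate the folds cyclically, and let $\hat\theta_n$ be the mean of all $n$ scores. Let $\hat\sigma^2$ be the sample variance of the scores recomputed with both nuisance estimates clipped to $[-B,B]$.

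**Theorem 4.1** (Upper bound). *For every $m$, dictionary and $B$, uniformly over $\mathcal P(\kappa_\alpha,\kappa_\gamma)$,*

$$\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\psi_0(W_i)+O_p\big(Ln^{-\mathcal E}+n^{-1/2-c}\big).$$

*If (1) holds, then $\sqrt n(\hat\theta_n-\theta_0)/\hat\sigma\to N(0,1)$ in distribution under every law in the class with $\mathbb E[\psi_0^2]>0$.*

### 4.2 The Lower Bound

For the converse we use

$$W=(Y,D,X),\qquad m(W,u)=Du(X),\qquad X=(X_1,X_2,\dots),\qquad b_j(X)=X_j . \tag{2}$$

Here $\alpha_0=\mathbb E[D|X]$, and $\theta_0=\langle\alpha_0,\gamma_0\rangle$ is the nontrivial part of the expected conditional covariance. A Borel isomorphism can recode $X$ as a scalar.

**Theorem 4.2** (Lower bound). *Consider (2) and suppose $\mathcal E<1/2$. Suppose also that either $\kappa_\alpha=\kappa_\gamma$, or*

$$\kappa_+\ge1/3\quad\text{and}\quad e_+\ge e_-(2-3\kappa_-). \tag{3}$$

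*Then for all sufficiently large $B$ and every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P(\kappa_\alpha,\kappa_\gamma)}P\big(|\tilde\theta-\theta_0|>n^{-\mathcal E-\eta}\big)\ge\frac12, \tag{4}$$

*where the infimum is over all estimators.*

In these cases Theorems 4.1 and 4.2 identify $\mathcal E$ as the minimax exponent. Condition (3) holds whenever $\kappa_+\ge0.35$: then $e_+\ge7/27$, and $27\kappa(2-3\kappa)\le7(1+\kappa)$ for all real $\kappa$. It also holds near the curved part of the frontier off the diagonal, which is enough to settle feasibility everywhere below the frontier.

**Theorem 4.3** (Feasibility frontier). *If (1) holds, then $\theta_0$ is uniformly $\sqrt n$-estimable over $\mathcal P(\kappa_\alpha,\kappa_\gamma)$ for every $m$, dictionary and $B$. If both inequalities in (1) are strictly reversed, then for (2) and sufficiently large $B$ there is $c>0$ such that (4) holds with $n^{-1/2+c}$ in place of $n^{-\mathcal E-\eta}$.*

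In particular, below the frontier no uniformly valid 95% confidence interval has length uniformly $O_p(n^{-1/2})$.

### 4.3 The Product Rate and Stronger Source Conditions

The standard DML argument requires $\|\hat\alpha-\alpha_0\|\,\|\hat\gamma-\gamma_0\|=o_p(n^{-1/2})$. The next result, whose proof is routine, shows that the source condition leaves the familiar boundary for this requirement unchanged.

**Proposition 4.1** (Product-rate frontier). *If $\kappa_\alpha\kappa_\gamma>1/4$, the product-rate requirement can be met uniformly over $\mathcal P(\kappa_\alpha,\kappa_\gamma)$. If $\kappa_\alpha\kappa_\gamma<1/4$, then for (2) and sufficiently large $B$ no first steps meet it uniformly.*

Thus, for a common exponent in $(1/3,1/2)$, valid inference is possible although the product rate is not. In the other direction, no finite source exponent restores the classical threshold $1/4$.

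**Proposition 4.2** (Stronger source conditions). *Replace the power $1/2$ in Assumption 2.3 by $s\ge1/2$, and let $\kappa_\alpha=\kappa_\gamma=\kappa<(2s+1)/(8s+2)$. Then, for (2) and sufficiently large $B$, (4) holds with $\mathcal E$ replaced by $2(2s+1)\kappa/(2s+1+2\kappa)<1/2$.*

**Remark 4.1** (Scope). The lower bounds are worst-case statements with an unknown covariate law, and particular dictionaries can be easier. They do not impose Cheng's Assumption 5.2, which bounds the row norm by a constant. That assumption enters Cheng's cross-validation analysis but not the derivation of the frontier. When the first inequality in (1) holds, one may set $K=0$, and asymptotic linearity then needs only $\|\gamma_0\|\le B$ in place of the uniform bound on $\gamma_0$.

## 5 The Least Favorable Design

### 5.1 Rare Categories and an Unobserved Event

Take integers $q<N$, where $N$ will slightly exceed $n$, and a parameter $U\in[1,2]^q$. A latent label $J$ has

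$$P(J=j)=\frac{U_j}{2N},\qquad P(J=-j)=\frac{2-U_j}{2N}\quad(1\le j\le q),\qquad P(J=*)=\frac1N,$$

and equals $0$ otherwise. Let $R$ be a countable family of independent fair signs, independent of $J$. Using distinct members of $R$, define three kinds of function.

- The *visible directions* $r_1,\dots,r_5$ are signs.
- The *hidden directions* $z_i$, $z_{\alpha,i}$ and $z_{\gamma,i}$, for $i=1,2,3$, are each $\sqrt N\,1\{J=*\}$ times a sign.
- The *category functions* are $\chi_{\alpha,j}=1\{J=j\}R'$ and $\chi_{\gamma,j}=1\{J=j\}(R'+R'')$, for $1\le j\le q$.

All have mean zero. The visible and hidden directions are orthonormal, and they are orthogonal to the category functions. Given amplitudes $\epsilon_\alpha,\epsilon_\gamma\le\sqrt{q/N}$, put

$$a_f=\epsilon_f\sqrt{N/q}\,\sum_{j=1}^q\frac{\chi_{f,j}}{U_j},\qquad \tau=\frac1{2q}\sum_{j=1}^q\frac1{U_j}\in\Big[\frac14,\frac12\Big].$$

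Then $\|a_f\|\asymp\epsilon_f$ and $\langle a_\alpha,a_\gamma\rangle=\tau\epsilon_\alpha\epsilon_\gamma$. For nuisances with $|\alpha_0|+|\gamma_0|\le8$, draw $(D,Y)\in\{-8,8\}^2$ according to

$$P(D=d,Y=y\,|\,J,R)=\tfrac14\{1+(d\alpha_0+y\gamma_0)/64\}. \tag{5}$$

Lemma B.2 shows that $\tau$ cannot be estimated consistently. It remains to place $a_\alpha$ and $a_\gamma$ inside the model with $\epsilon_\alpha\epsilon_\gamma\asymp N^{-\mathcal E}$.

### 5.2 The Nuisances

Assume $\mathcal E<1/2$ and (3). Exchanging $D$ and $Y$ if necessary, take $\kappa_\alpha\ge\kappa_\gamma$. Set

$$\epsilon_\gamma=N^{-e_\gamma},\qquad p_\gamma=\lceil N\epsilon_\gamma\rceil,\qquad p_\alpha=q=\big\lceil\max\{N^{1/(1+\kappa_\alpha)},N\epsilon_\gamma^2\}\big\rceil,\qquad\epsilon_\alpha=q^{-\kappa_\alpha},$$

$$\lambda_f=p_f/N,\qquad l_f=\lceil N\epsilon_f^2\rceil,\qquad A_f=l_f^{-\kappa_f},\qquad \bar A^2=A_\gamma^2+\epsilon_\gamma^2 .$$

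The nuisances are

$$\alpha_0=r_4+A_\alpha r_1+a_\alpha,\qquad\gamma_0=r_5+(\bar A^2/A_\gamma)r_3+a_\gamma,$$

so that $\theta_0=\tau\epsilon_\alpha\epsilon_\gamma$.

### 5.3 The Dictionary

The features that represent $a_\alpha$ must enter by position of order $q$, and their eigenvalues are of order $q/N$. When the exponents differ, $a_\gamma$ is too large to load on such features without violating the source condition. We therefore alter the features on $\{J=*\}$ to make them orthogonal to the residual of $\gamma_0$. The inner product $\theta_0$ is carried instead by five leading features.

**Leading features.** Define $\phi\in(0,\pi/2)$ by $\sin\phi=\epsilon_\alpha/A_\alpha$, and let $\nu=(\epsilon_\gamma\sin\phi)^{1/2}$. For $i=1,2$, put

$$d_i=r_i\cos\phi+z_i\sin\phi,\qquad d_i^\perp=r_i\sin\phi-z_i\cos\phi,$$

and let

$$w=A_\gamma r_3+\epsilon_\gamma\{\tau(d_1^\perp+d_2^\perp)+\sqrt{1-2\tau^2}\,z_3\}.$$

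At positions $1$, $2$, $l_\alpha+2$, $l_\gamma+3$ and $l_\gamma+4$, place

$$g_1=r_4,\quad g_2=r_5,\quad g_3=r_4+2A_\alpha\cos\phi\;d_1,\quad g_4=\nu(d_1+d_2),\quad g_5=r_5+2w-\frac{2\tau\nu}{\cos\phi}\,g_4 .$$

Let $\Delta_f$ be the residual from projecting $f_0$ on $g_1,\dots,g_5$. For $u\in L^2$, let $\Lambda u$ be the element of $\mathrm{span}\{z_1,z_3\}$ that makes $u+\Lambda u$ orthogonal to both $\Delta_\alpha$ and $\Delta_\gamma$.

**Two groups.** For each $f$, consider the $q+3$ orthogonal *raw functions*

$$\sqrt{p_f}\,\chi_{f,j}\quad(1\le j\le q),\qquad\sqrt{\lambda_f}\,(r_i+z_{f,i})\quad(i=1,2,3).$$

Let $u_f$ be the linear combination of these that differs from $\Delta_f$ only in hidden directions. Group $f$ consists of the features $u+\Lambda u$, one for each raw function $u$, followed by a *closing feature*

$$k_f=(\sqrt{\lambda_f}/\epsilon_f)(\Delta_f-u_f-\Lambda u_f).$$

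Group $\alpha$ occupies consecutive positions from $q+5$, and group $\gamma$ from $2p_\gamma+9$. Every unused position $j$ holds a *filler*, equal to $2^{-j}$ times a fresh sign. The covariate $X$ is the resulting sequence of features.

**Lemma 5.1** (Membership). *For large $N$ the design is well defined. There is a $B$, free of $N$ and $U$, for which its law belongs to $\mathcal P(\kappa_\alpha,\kappa_\gamma)$. On $\{J\ne*\}$, $X$ is a function of $(J,R)$ that does not involve $U$.*

## 6 Conclusion

With bounded nuisances and a source condition of order $1/2$, condition (1) is the exact worst-case requirement for $\sqrt n$-inference on an ill-conditioned dictionary, apart from its boundary. It is strictly weaker than the product-rate requirement and strictly stronger than the condition for well-conditioned bases. We have not settled the boundary itself, the minimax exponent at the remaining points below it, or the sharp frontier for larger source exponents. It is also open whether the frontier can be reached without knowledge of the approximation exponents.

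## Appendix A Proofs of the Main Results

**Proof of Lemma 3.1.** Let $\mathrm d(H,H')$ be the least $x\ge0$ with $\exp(-x)H\preceq H'\preceq\exp(x)H$. This is the metric of Thompson (1963). Put $\Phi_\lambda(H)=\{H+F_\lambda(H)\}/2$. If $H\preceq CH'$ with $C\ge1$, then $\omega_H\le C\omega_{H'}$. Hence

$$\mathrm d(\Phi_\lambda(H),\Phi_{\lambda'}(H'))\le\max\{\mathrm d(H,H'),|\log(\lambda/\lambda')|\}. \tag{A.1}$$

Write $\Phi_t=\Phi_{\lambda_t}(H_t)$, and note that $\Phi_t\succeq H_t/2$. Given $H_t$, the matrix $Z=\frac12\omega_{H_t}\Phi_t^{-1/2}bb^\top\Phi_t^{-1/2}$ satisfies $0\preceq Z\preceq\ell_nI$ and $\mathbb EZ\preceq I$. Its centered batch average is $\Phi_t^{-1/2}(H_{t+1}-\Phi_t)\Phi_t^{-1/2}$.

Apply Lemma B.1 with $\eta=1/(100T)$. Since $n_b\eta^2/\ell_n\asymp(\log n)^2$, with probability at least $1-1/n$ we have $\mathrm d(H_{t+1},\Phi_t)\le2\eta$ for all $t<T$.

Let $x_t=\mathrm d(H_t,\Phi_t)$. Since $\lambda_0\ge n^2\ge10Bp$, we have $x_0\le1/10$. By (A.1) and the triangle inequality,

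$$x_{t+1}\le2\eta+\mathrm d(\Phi_t,\Phi_{t+1})\le2\eta+\max\{x_t+2\eta,1/10\}.$$

Thus $x_T\le0.14$, and $F_\lambda(H)=2\Phi_T-H$ lies between $H/2$ and $2H$.

On $G^c$ we have $\omega b^\top H^{-1}b=\ell_n$, so $\ell_nP_X(G^c)\le\mathrm{tr}\{H^{-1}F_\lambda(H)\}\le2(p+1)$. Finally, $H\succeq\lambda I/2$ gives $b^\top H^{-1}b\le2Bp/\lambda$ almost surely. This is at most $\ell_n$ when $\lambda=\lambda(p)$. ∎

**Proof of Lemma 3.2.** Write $F=F_\lambda(H)$, $M=H^{-1/2}FH^{-1/2}$ and $v=\sqrt\omega H^{-1/2}b$. Then $\|v\|_2^2\le\ell_n$, $\mathbb E[vv^\top]\preceq M$ and $I/2\preceq M\preceq2I$. For either nuisance, $\mu=\mathbb E[\omega bf_0]$. Put $\beta_*=F^{-1}\mu$ and $\delta=f_0-b^\top\beta_*$.

*Step 1: population error.* The vector $\beta_*$ minimizes $\mathbb E[\omega(f_0-b^\top\beta)^2]+\lambda\|\beta\|_2^2$. Dropping the indices $p$ and $f$,

$$\|\bar\beta\|_2^2=h^\top\Sigma h\le\|h\|_2\|\Sigma h\|_2=\|h\|_2\|\bar f\|\le B^2 .$$

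Hence $\mathbb E[\omega\delta^2]\lesssim p^{-2\kappa_f}+\lambda$. If $\lambda=\lambda(p)$, then $\omega=1$ almost surely, and

$$\|\bar f-b^\top\beta_*\|=\lambda\|\Sigma(\Sigma+\lambda I)^{-1}h\|_2\le B\lambda .$$

In that case $\mathbb E[\omega\delta^2]\lesssim p^{-2\kappa_f}+\lambda^2$.

*Step 2: recursion.* Let $\hat M_t$ be the version of $M$ computed on batch $t$. The errors $x_t=H^{1/2}(\beta_t-\beta_*)$ satisfy

$$x_{t+1}=(I-\hat M_t/4)x_t+(\zeta_t+\zeta_t')/4,$$

where, with averages over batch $t$,

$$\zeta_t=H^{-1/2}(\hat\mu-\hat{\mathbb E}[\omega bf_0]),\qquad\zeta_t'=H^{-1/2}(\hat{\mathbb E}[\omega b\delta]-\lambda\beta_*).$$

Both have mean zero.

For a unit vector $y$, the function $u=\omega b^\top H^{-1/2}y$ has $\|u\|^2\le2$. The variable $y^\top\zeta_t$ is a batch average of $u(Y-\gamma_0)$ or of $m(W,u)-\alpha_0u$. Assumption 2.1 therefore gives $\|\mathrm{Cov}(\zeta_t)\|_{\rm op}\lesssim1/n_b$. Since $\ell_n/n_b\to0$, we also have $\mathbb E\|\zeta_t'\|_2^2\le\mathbb E[\omega\delta^2]$ and

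$$\mathbb E(I-\hat M_t/4)^2\preceq\{(7/8)^2+\ell_n/(8n_b)\}I\preceq\tfrac45I. \tag{A.2}$$

*Step 3: splitting the error.* Write $x_t=y_t+y_t'$, where both sequences follow the recursion. The first starts at $0$ and is driven by $\zeta_t$ alone. The second starts at $x_0$ and is driven by $\zeta_t'$ alone.

The vector $y_t$ has mean zero and is independent of batch $t$, so the cross terms in $V_{t+1}=\mathbb E[y_{t+1}y_{t+1}^\top]$ vanish. By (A.2), $\|V_{t+1}\|_{\rm op}\le\frac45\|V_t\|_{\rm op}+C/n_b$. Hence $\|V_T\|_{\rm op}\lesssim1/n_b$.

For the second sequence, (A.2) and Minkowski's inequality give

$$(\mathbb E\|y'_{t+1}\|_2^2)^{1/2}\le(\tfrac45\mathbb E\|y_t'\|_2^2)^{1/2}+(\mathbb E[\omega\delta^2])^{1/2}.$$

Moreover, $\|x_0\|_2^2\le2\beta_*^\top F\beta_*\le2\|f_0\|^2$ and $(4/5)^T\le n^{-2}\le\lambda^2$. Thus $\mathbb E\|y_T'\|_2^2\lesssim\lambda^2+\mathbb E[\omega\delta^2]$.

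On $G$, set $\xi=v^\top y_T$ and $\rho=v^\top y_T'-\delta$. Part (ii) follows from $\mathbb E[vv^\top]\preceq2I$ and Step 1. Part (i) follows from the bound on $V_T$, together with $\mathbb E\|v\|_2^2\le2(p+1)$, $\|v\|_2^2\le\ell_n$ and $\|\mathbb E[v1_Gu]\|_2^2\le2\|u\|^2$. ∎

**Proof of Theorem 4.1.** Fix one rotation, and let $\mathbb P_n$ average over its evaluation fold. Condition on all the matrices $H$ from its two training folds. The events of Lemma 3.1 hold simultaneously with probability $1-O(\log n/n)$. On these events the sets $S_k$ are fixed, the fits from the two folds are independent, and $P_X(S_k)\le P_X(G_{k+1}^c)\le Lq_k/n$ for $k<K$.

Using Lemma 3.2, write

$$1_{S_k}(\hat f_+-f_+)=\xi_k+\rho_k,\qquad1_{S_k}(\hat f_--f_-)=\xi_k'+\rho_k',$$

with all terms supported on $S_k$. For $k<K$ we take $\xi_k'=0$ and $\rho_k'=-f_-1_{S_k}$. Since $p_\pm/n\asymp p_\pm^{-\kappa_\pm}\asymp n^{-e_\pm}$ and $f_-$ is bounded,

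$$\mathbb E\|\rho_k\|^2\le L(q_k^{-2\kappa_+}+n^{-1}),\qquad\mathbb E\|\rho_K'\|^2\le Ln^{-2e_-},\qquad\mathbb E\|\rho_k'\|^2\le Lq_k/n\quad(k<K).$$

All sieve sizes lie in $[n^c,n^{1-c}]$. Hence each of the four terms, and each total nuisance error, has expected squared norm $O(n^{-c})$.

The score minus $\theta_0+\psi_0$ equals

$$\{m(W,\hat\gamma-\gamma_0)-\alpha_0(\hat\gamma-\gamma_0)\}+(\hat\alpha-\alpha_0)(Y-\gamma_0)-(\hat\alpha-\alpha_0)(\hat\gamma-\gamma_0). \tag{A.3}$$

Given the training folds, the first two terms are centered. By Assumption 2.1, their averages are $O_p(n^{-1/2-c})$. The product in the last term is

$$\sum_{k=0}^K\{\xi_k(\xi_k'+\rho_k')+\xi_k'\rho_k+\rho_k\rho_k'\}.$$

If $\xi$ is $\xi_k$ or $\xi_k'$, and $u$ depends only on the other training fold, Lemma 3.2(i) gives

$$\mathbb E(\mathbb P_n[\xi u])^2\le\mathbb E\langle\xi,u\rangle^2+\frac3n\mathbb E\|\xi u\|^2\le\frac Ln\mathbb E\|u\|^2 .$$

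As $K\lesssim\log n$, the first two products contribute $O_p(n^{-1/2-c})$. By Cauchy–Schwarz,

$$\sum_k\mathbb E|\mathbb P_n[\rho_k\rho_k']|\le Ln^{-e_-}q_K^{-\kappa_+}+Ln^{-1/2}\sum_{k<K}q_k^{1/2-\kappa_+}+O(n^{-1/2-c}).$$

The first term is at most $Ln^{-\mathcal E}$. If $\kappa_+>1/2$, the second is $O(n^{-1/2-c})$. If $\kappa_+\le1/2$ and $K\ge1$, then $q_k<n^{1-2e_-}$ for $k<K$ and $\mathcal E=e_-+\kappa_+(1-2e_-)$, so the second is at most $Ln^{-\mathcal E}$. Averaging over rotations proves the expansion.

Clipping does not increase the nuisance errors. With clipped fits, (A.3) has conditional second moment $\lesssim\|\hat\alpha-\alpha_0\|^2+\|\hat\gamma-\gamma_0\|^2=o_p(1)$. Thus $\hat\sigma^2\to\mathbb E[\psi_0^2]$ in probability, and the central limit theorem completes the proof. ∎

**Proof of Lemma 5.1.** All bounds below are uniform in $U$.

*Step 1: scales.* The definitions give

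$$\epsilon_\alpha\le\epsilon_\gamma\le\sqrt{q/N},\qquad\epsilon_f\le\lambda_f,\qquad\epsilon_f\asymp p_f^{-\kappa_f},\qquad\epsilon_\alpha\epsilon_\gamma\asymp N^{-\mathcal E}.$$

They also give $l_\alpha\le l_\gamma\le q\le p_\gamma$, so the features occupy distinct positions in the order listed.

Since $\kappa_f<1/2$, we have $l_f\asymp N\epsilon_f^2$, and hence $l_f/p_f\lesssim\epsilon_f$. It follows that $\epsilon_f/A_f\asymp(l_f/p_f)^{\kappa_f}\lesssim\epsilon_f^{\kappa_f}\to0$. In particular, $\phi$ exists and tends to zero. Also $A_\gamma\asymp N^{-e_\gamma(1-\kappa_\gamma)}$. The two parts of (3) now give, respectively,

$$\sin^3\phi\lesssim\epsilon_\gamma,\qquad\theta_0\lesssim N^{-e_\alpha-e_\gamma}\lesssim A_\gamma^3 . \tag{A.4}$$

*Step 2: leading features.* The identity $d_i^\perp=(d_i\sin\phi-z_i)/\cos\phi$ gives

$$g_5=r_5+2A_\gamma r_3+2\epsilon_\gamma\Big\{\sqrt{1-2\tau^2}\,z_3-\frac{\tau(z_1+z_2)}{\cos\phi}\Big\}. \tag{A.5}$$

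Up to scale, Gram–Schmidt orthogonalization of $g_1,\dots,g_5$ yields $r_4,r_5,d_1,d_2,w$, and $\|w\|=\bar A$. The inner products of the nuisances with these five functions are

$$\alpha_0:\ (1,\,0,\,A_\alpha\cos\phi,\,0,\,\theta_0),\qquad\gamma_0:\ (0,\,1,\,0,\,0,\,\bar A^2).$$

The projection of $\alpha_0$ is therefore $g_1$ until $g_3$ enters. It is then $(g_1+g_3)/2$ until $g_5$ enters, when it gains the term $(\theta_0/\bar A^2)w$. The projection of $\gamma_0$ is $0$, then $g_2$, and becomes $g_2+w$ when $g_5$ enters. In terms of features,

$$w=\tfrac12(g_5-g_2)+(\tau\nu/\cos\phi)\,g_4 . \tag{A.6}$$

The residuals are

$$\Delta_\alpha=a_\alpha+\epsilon_\alpha d_1^\perp-(\theta_0/\bar A^2)w,$$

$$\Delta_\gamma=a_\gamma+(\epsilon_\gamma^2/A_\gamma)r_3-\epsilon_\gamma\{\tau(d_1^\perp+d_2^\perp)+\sqrt{1-2\tau^2}\,z_3\}.$$

Since $\theta_0/\bar A=o(\epsilon_\alpha)$ and $\epsilon_\gamma/A_\gamma\to0$, we have $\|\Delta_f\|\asymp\epsilon_f$. The two projections have inner product $\theta_0=\langle\alpha_0,\gamma_0\rangle$. Hence $\langle\Delta_\alpha,\Delta_\gamma\rangle=0$.

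*Step 3: the groups.* The coordinates of $\Delta_\alpha/\epsilon_\alpha$ and $\Delta_\gamma/\epsilon_\gamma$ along $(z_1,z_3)$ are

$$(-1+o(1),\,o(1))\qquad\text{and}\qquad(\tau\cos\phi,\,-\sqrt{1-2\tau^2}).$$

These form a matrix with bounded inverse. Thus $\Lambda$ is a well-defined linear map, and

$$\|\Lambda u\|^2\lesssim\sum_f\langle u,\Delta_f/\epsilon_f\rangle^2\lesssim\|u\|^2. \tag{A.7}$$

Apart from hidden directions, $\Delta_f$ involves only the $\chi_{f,j}$ and $r_1,r_2,r_3$, so $u_f$ exists. The raw functions of group $f$ are orthogonal with norms of order $\sqrt{\lambda_f}$. Hence $\|u_f\|\lesssim\epsilon_f$, and $k_f$ is a combination of hidden directions with $\|k_f\|\lesssim\sqrt{\lambda_f}$. Moreover,

$$\Delta_f=(u_f+\Lambda u_f)+(\epsilon_f/\sqrt{\lambda_f})\,k_f \tag{A.8}$$

expresses $\Delta_f$ through group $f$ with coefficients of Euclidean norm $\lesssim\epsilon_f/\sqrt{\lambda_f}$.

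Because $\Delta_\alpha\perp\Delta_\gamma$, *every feature other than $k_f$ is orthogonal to $\Delta_f$*, while $\langle k_f,\Delta_f\rangle\asymp\sqrt{\lambda_f}\,\epsilon_f$. So the projection of $f_0$ stays constant from the entry of $g_5$ until the entry of $k_f$. From then on it equals $f_0$.

In particular, both nuisances are functions of $X$. They satisfy $|\alpha_0|\le3$ and $|\gamma_0|\le5$. Thus (5) is a probability law with $\mathbb E[D|X]=\alpha_0$ and $\mathbb E[Y|X]=\gamma_0$, and Assumption 2.1 holds.

By (A.5) and the definition of the groups, $U$ enters the features only through coefficients on hidden directions. This proves the last claim of the lemma.

*Step 4: approximation.* The error for $\alpha_0$ is $\lesssim A_\alpha=l_\alpha^{-\kappa_\alpha}$ before position $l_\alpha+2$. It is then $\lesssim\epsilon_\alpha=q^{-\kappa_\alpha}$, and it is zero from position $2q+8$.

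The error for $\gamma_0$ is bounded at $p=1$, and is $\lesssim A_\gamma=l_\gamma^{-\kappa_\gamma}$ for $2\le p<l_\gamma+4$. It is then $\lesssim\epsilon_\gamma\asymp p_\gamma^{-\kappa_\gamma}$, and it is zero from position $3p_\gamma+12$. Assumption 2.4 follows.

*Step 5: a bound on coefficients.* Let $Q$ be any finite linear combination of features. Denote its coefficients on $g_1,\dots,g_5$ by $x_1,\dots,x_5$, and its coefficient vector on group $f$ by $x_f$. We claim that

$$|x_1+x_3|+|x_2+x_5|+A_\alpha|x_3|+\nu|x_4|+A_\gamma|x_5|+\sum_f\sqrt{\lambda_f}\,\|x_f\|_2\lesssim\|Q\| . \tag{A.9}$$

The constant and the fillers are orthogonal to everything else and can be dropped. Taking the inner product of $Q$ with $\Delta_f$ bounds the coefficient of $k_f$ by $C\|Q\|/\sqrt{\lambda_f}$. Removing both closing features therefore leaves a function of norm $\lesssim\|Q\|$.

The components of this function along the category functions and the $z_{f,i}$ come only from the raw functions. For each $j$, the angle between $\chi_{\alpha,j}$ and $\chi_{\gamma,j}$ is $\pi/4$, and different categories are orthogonal. This bounds the last sum in (A.9).

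By (A.7), removing both groups again leaves a function of norm $\lesssim\|Q\|$, namely $\sum_{i\le5}x_ig_i$. Its components along $r_4,r_5,r_3,r_2,r_1$ are

$$x_1+x_3,\qquad x_2+x_5,\qquad2A_\gamma x_5,\qquad\nu x_4\cos\phi,\qquad2A_\alpha x_3\cos^2\phi+\nu x_4\cos\phi .$$

This proves (A.9). It also shows that every $\Sigma^{(p)}$ is positive definite.

*Step 6: source conditions.* Assumption 2.3 is equivalent to the bound $|x^\top\bar\beta_f^{(p)}|\le B\|Q\|$ for all $x\in\mathbb R^{p+1}$, where $Q=x^\top b^{(p)}$. Features beyond position $p$ have coefficient zero in $Q$.

Before $g_5$ enters, $x^\top\bar\beta_\alpha^{(p)}$ is $x_1+x_3$ or half of it, and $x^\top\bar\beta_\gamma^{(p)}=x_2+x_5$. Both are controlled by (A.9). When $g_5$ enters, (A.6) shows that they become

$$\frac{x_1+x_3}2+\frac{\theta_0}{\bar A^2}\Big\{\frac{x_5-x_2}2+\frac{\tau\nu x_4}{\cos\phi}\Big\}\qquad\text{and}\qquad\frac{x_2+x_5}2+\frac{\tau\nu x_4}{\cos\phi}.$$

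By (A.9), the second is $\lesssim\|Q\|$ in absolute value, and the first is $\lesssim(1+\theta_0/A_\gamma^3)\|Q\|$. The latter is $\lesssim\|Q\|$ by (A.4).

When $k_f$ enters, (A.8) adds a term of size $\lesssim(\epsilon_f/\sqrt{\lambda_f})\|x_f\|_2\lesssim(\epsilon_f/\lambda_f)\|Q\|\le\|Q\|$. Thus Assumption 2.3 holds at every $p$.

*Step 7: row norms and eigenvalues.* Hidden directions are bounded by $\sqrt N$. Hence $g_3^2\lesssim l_\alpha$. By (A.4), $g_4^2\lesssim1+N\epsilon_\gamma\sin^3\phi\lesssim l_\gamma$, and by (A.5), $g_5^2\lesssim l_\gamma$.

The squares of the raw functions of group $f$ sum pointwise to $O(p_f)$, and $k_f^2\lesssim N\lambda_f=p_f$. By the first inequality in (A.7) and Bessel's inequality, the sum of $\|\Lambda u\|^2$ over these raw functions is $O(\lambda_f)$. So the sum of $(\Lambda u)^2$ is $O(p_f)$ pointwise.

Each of these bounds is at most a constant times the position at which the feature or group begins. This gives Assumption 2.2(i).

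All features are centered and have bounded $L^2$ norm, and $\|b_1\|=1$. Delete the constant and the five leading features. The remaining Gram matrix has one block of size at most $2q+8\lesssim N$, with norm $\lesssim\lambda_\gamma\asymp N^{-e_\gamma}$, and otherwise only the filler eigenvalues $4^{-j}$. It follows that $\|\Sigma^{(p)}\|_{\rm op}\lesssim1$. By interlacing, the $j$th eigenvalue of $\Sigma^{(p)}$ is $\lesssim j^{-e_\gamma}$. This implies Assumption 2.2(ii). ∎

**Proof of Proposition 4.2.** Use Section 5.1 with $N=\lceil n^{1+\eta}\rceil$, $q=\lceil N^{(2s+1)/(2s+1+2\kappa)}\rceil$ and $\epsilon_\alpha=q^{-\kappa}\le(q/N)^{s+1/2}$. Put $\alpha_0=\gamma_0=a_\alpha$. Let $X_1=r_1$ and $X_{q+j}=\sqrt q\,\chi_{\alpha,j}$ for $1\le j\le q$, with fillers elsewhere.

The Gram matrix is diagonal, and its category entries are of order $q/N$, which is polynomially small in $N$. At every $p$, the source vector has norm $\lesssim\epsilon_\alpha(q/N)^{-s-1/2}\le1$. The approximation error is at most $q^{-\kappa}$, and it is zero for $p\ge2q$. Assumptions 2.1 and 2.2 are immediate.

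Since $\theta_0=\tau q^{-2\kappa}$, Lemma B.2 gives the claim. ∎

**Proof of Theorem 4.2.** If $\kappa_\alpha=\kappa_\gamma=\kappa$, then $\mathcal E=2\kappa/(1+\kappa)$, and the claim is Proposition 4.2 with $s=1/2$.

Under (3), take the design of Section 5 with $N=\lceil n^{1+\eta}\rceil$. By Lemma 5.1, its laws belong to the model and satisfy the hypotheses of Lemma B.2 with $\delta_n=\epsilon_\alpha\epsilon_\gamma\asymp n^{-(1+\eta)\mathcal E}$. Since $\mathcal E<1$, we have $n^{-\mathcal E-\eta}=o(\delta_n)$. ∎

**Proof of Theorem 4.3.** The first claim follows from Theorem 4.1, since $\mathbb E[\psi_0^2]$ is uniformly bounded.

For the second, we have $\kappa_+<1/2$ and $e_++e_-<1/2$, so $e_-<1/4$. Choose $\kappa_+'\in(\max\{\kappa_+,1/3\},1/2)$ such that $e_+'=\kappa_+'/(1+\kappa_+')$ satisfies $e_+'+e_-<1/2$. Define $\kappa_*\in(\kappa_-,1/3)$ by $e_+'+e_*=1/2$, where $e_*=\kappa_*/(1+\kappa_*)$. Then

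$$e_+'-e_*(2-3\kappa_*)=\frac{(1-2\kappa_*)(1-3\kappa_*)}{2(1+\kappa_*)}>0 .$$

For $\kappa_-'\in(\kappa_-,\kappa_*)$ close to $\kappa_*$, the pair $(\kappa_+',\kappa_-')$ therefore satisfies (3) and has $\mathcal E<1/2$. Its class is contained in the original one. Apply Theorem 4.2 to it with $\eta$ small. ∎

**Proof of Proposition 4.1.** In this proof let $p_f=\lceil n^{1/(2\kappa_f+1)}\rceil$ and $\delta_f=p_f^{-\kappa_f}$. The product $\delta_\alpha\delta_\gamma$ is polynomially smaller than $n^{-1/2}$ if $\kappa_\alpha\kappa_\gamma>1/4$, and polynomially larger if $\kappa_\alpha\kappa_\gamma<1/4$. By Lemmas 3.1 and 3.2, the fit at $(p_f,\lambda(p_f))$ has error $O_p(L\delta_f)$. This proves the first claim.

The second claim uses the classical hypercube argument. Take independent labels $J_f$, uniform on $\{1,\dots,p_f\}$, and independent signs $R_f$. Place the features $(p_f/\log n)^{1/2}1\{J_f=j\}R_f$ at distinct positions in $(p_f,3p_f]$. Let $X_1$ be a fresh sign, and use fillers elsewhere. For $\varsigma_f\in\{-1,1\}^{p_f}$, let $f_0=\delta_f\varsigma_{f,J_f}R_f$. Obtain $D$ and $Y$ by adding independent standard normal errors to $\alpha_0$ and $\gamma_0$. The source vectors have norm at most $\delta_f\log n\to0$, and the other assumptions are immediate.

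Put the uniform prior on $(\varsigma_\alpha,\varsigma_\gamma)$. Its coordinates remain independent given the data. At least half of the cells of $J_f$ contain at most $2n/p_f\le2\delta_f^{-2}$ observations. So, with probability tending to one, a positive fraction of the coordinates have both posterior probabilities bounded away from zero.

Any estimator then misjudges the sign of a positive fraction of them, with probability tending to one. Each such error adds at least $\delta_f^2/p_f$ to $\|\hat f-f_0\|^2$. Hence $\|\hat f-f_0\|\gtrsim\delta_f$ for both nuisances simultaneously, with probability tending to one under the prior. ∎

## Appendix B Supporting Results

**Lemma B.1** (Matrix Bernstein inequality; a consequence of Tropp, 2012, Theorem 1.4). *Let $Z_1,\dots,Z_k$ be i.i.d. symmetric $d\times d$ matrices with $0\preceq Z_i\preceq\ell I$ and $\mathbb EZ_i\preceq I$. For $0<\eta\le1$,*

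$$P\Big(\Big\|\frac1k\sum_{i=1}^kZ_i-\mathbb EZ_1\Big\|_{\rm op}>\eta\Big)\le2d\exp\Big(-\frac{3k\eta^2}{8\ell}\Big).$$

**Lemma B.2** (Moment matching). *Fix $\eta>0$, and let $N=\lceil n^{1+\eta}\rceil$ and $q\to\infty$ with $q<N$. For $U\in[1,2]^q$, let $P_U$ be generated as in Section 5.1. Suppose that:*

*(i) on $\{J\ne*\}$, $X$ is a function of $(J,R)$ not involving $U$;*

*(ii) each nuisance is the sum of $a_\alpha$ or $a_\gamma$ and a function of $R$ not involving $U$;*

*(iii) $\theta_0=\tau\delta_n$, where $\delta_n>0$ does not involve $U$.*

*Then there is $c>0$ such that $\liminf_n\inf_{\tilde\theta}\sup_UP_U(|\tilde\theta-\theta_0|>c\delta_n)\ge1/2$.*

**Proof of Lemma B.2.** Fix an integer $k>(1+\eta)/\eta$. Let $\pi_0$ put mass $2^{1-k}\binom ki$ on $1+i/k$ for each even $i\in\{0,\dots,k\}$. Let $\pi_1$ do the same for odd $i$.

Integration against $\pi_0-\pi_1$ is a multiple of a $k$th finite difference. The two laws therefore agree on polynomials of degree below $k$. They give different means to $1/x$, because its $k$th derivative does not vanish on $[1,2]$.

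Draw the $U_j$ independently from $\pi_0$ or from $\pi_1$. By the law of large numbers, $\tau$ converges to different constants under the two priors.

Assign each observation to one of the blocks $\{0\}$, $\{*\}$ or $\{j,-j\}$ according to its label $J$. The law of these assignments does not involve $U$. Call an assignment *regular* if block $\{*\}$ is empty and each block $\{j,-j\}$ has fewer than $k$ observations. The probability of an irregular assignment is at most $n/N+q(n/N)^k\to0$.

By (5) and (ii), the conditional law of $(J,R,D,Y)$ in block $\{j,-j\}$ is affine in $U_j$ and involves no other coordinate of $U$. Indeed, the factor $U_j$ in $P(J=j)$ cancels the factor $1/U_j$ in the nuisances. The conditional law in block $\{0\}$ does not involve $U$.

Given a regular assignment, the likelihood is thus a product over $j$ of polynomials in $U_j$ of degree below $k$. Its integrals under the two priors coincide. By (i), the conditional mixture laws of the observed sample also coincide.

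The two mixtures therefore have total variation distance $o(1)$, so the two error probabilities of any test sum to at least $1-o(1)$. Take $c$ to be one third of the gap between the limits of $\tau$. Applying this bound to the test that compares $\tilde\theta/\delta_n$ with the midpoint of the two limits gives the claim. ∎
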